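# Optimal Regret of Bandits under Inferential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differential Privacy (DP) protects a user of a bandit algorithm against an observer who already knows every other user's reward. For Bernoulli bandits, the price of this protection is known exactly: the Kullback–Leibler divergence in the Lai–Robbins bound is replaced by a divergence $\mathrm d_\epsilon$. We ask how much of this price is due to so well-informed an observer. Under *inferential privacy*, the observer knows the reward distributions but none of the other rewards. We determine the optimal regret constant under this weaker requirement for every regular one-parameter exponential family. First, if privacy must hold whatever the reward distributions are, the constant is exactly that of DP. Then, if privacy need only hold inside the family, the constant is governed by a new divergence $\mathrm h_\epsilon$, defined by a scalar differential equation. Whenever privacy has any cost, $\mathrm h_\epsilon=\mathrm d_\epsilon$ for two-valued rewards, and $\mathrm h_\epsilon>\mathrm d_\epsilon$ for every other family. The observer's ignorance thus saves nothing for Bernoulli rewards, while for Gaussian rewards it saves an unbounded factor. Our lower bounds use neither group privacy nor couplings. Our upper bound rests on a new private test that accepts along a curve of tilted distributions.

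## 1 Introduction

Consider an adaptive clinical trial with $K$ medicines. Patients arrive one at a time, and each prescription may depend on how earlier patients responded. The list of prescriptions is eventually published, and should not betray any one response. The usual formalisation is $\epsilon$-global DP: changing one response, *with all the others held fixed*, changes the probability of any list by a factor of at most $e^\epsilon$.

Holding the other responses fixed models a reader who has obtained every medical record but one. An ordinary reader may know how well each medicine works, but not what happened to each patient. To this reader the other responses act as noise, and one might hope that this noise provides privacy at little cost. *We compute exactly how much regret it saves.*

**Related Works.** Global DP forces an additional regret of order $K\log(T)/\epsilon$ (Shariff and Sheffet, 2018), and this order is attainable (Sajed and Sheffet, 2019; Azize and Basu, 2022). Azize et al. (2025) identify the constant for Bernoulli bandits: the optimal regret is asymptotically $\sum_a\Delta_a\log(T)/\mathrm d_\epsilon(\mu_a,\mu^\star)$, where $\mathrm d_\epsilon$ combines Total Variation (TV) and Kullback–Leibler (KL) divergence. Jacobsen et al. (2026) show that the same quantity is the optimal rate of DP testing between two arbitrary distributions. Luu (2026) restricts what the observer *sees*: if each patient's own prescription is hidden, the non-private constant is attainable.

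We keep all prescriptions public and restrict what the observer *knows*. Variants of this relaxation are known as noiseless privacy (Bhaskar et al., 2011), distributional DP (Bassily et al., 2013), Pufferfish privacy (Kifer and Machanavajjhala, 2014), inferential privacy (Ghosh and Kleinberg, 2017) and statistical privacy (Breutigam and Reischuk, 2025). Much of this literature is motivated by the accuracy that the relaxation might gain. If every user may have a different distribution, point masses bring back DP. With a common distribution they do not, and we know of no sharp regret bound in that case.

The lower bounds above rely on group privacy, which changes many rewards one after another. Our relaxation only allows one reward to change, against a random background. This raises a first question.

> Q1. *Does the price $\mathrm d_\epsilon$ remain when the observer knows none of the other rewards?*

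Bernoulli distributions exhaust the laws on $\{0,1\}$. Other reward models form a thin curve in a much larger space of laws, and a policy might exploit this.

> Q2. *What is the optimal regret when privacy is required only under the reward model?*

**Aim and Contributions.** We answer both questions with matching constants, for every $\epsilon>0$.

1. *Lower bounds without group privacy.* Theorem 3 extends the $\mathrm d_\epsilon$ lower bound from DP to model-free inferential privacy. For privacy inside the model, it gives a lower bound in terms of a new divergence $\mathrm h_\epsilon$.

2. *A complete comparison.* Theorem 4 determines exactly when $\mathrm d_\epsilon$, $\mathrm h_\epsilon$ and KL coincide. In the high-privacy limit, $\mathrm d_\epsilon$ measures the TV *distance* between two arms, while $\mathrm h_\epsilon$ measures the TV *length* of the model between them (Proposition 9).

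3. *Optimal tests and a matching policy.* Proposition 6 constructs tests with error exponent arbitrarily close to $\mathrm h_\epsilon$ that are private at every parameter. They yield an index policy that attains the lower bound without knowing the horizon (Theorem 8). The same constant is attainable when the observer knows any fixed number of other rewards.

## 2 Background

**Stochastic bandits.** Rewards come from a family $\mathrm dP_\theta(x)=e^{\theta x-\psi(\theta)}\mathrm d\rho(x)$ on $\mathbb R$. We assume that $\Theta=\{\psi<\infty\}$ is non-empty and open, and that the support $\mathcal X$ of $\rho$ has at least two points. The mean is $\mu=\psi'$ and the variance is $\sigma^2=\psi''>0$. We write $W=\sup\mathcal X-\inf\mathcal X\in(0,\infty]$, and fix $c_0$ with $0<P_\theta(X>c_0)<1$. Examples are the Bernoulli, binomial, Poisson, exponential and unit-variance Gaussian families. For Bernoulli rewards, $\theta$ is the log-odds and $W=1$.

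An instance is $\nu=(P_{\theta_1},\dots,P_{\theta_K})$. In round $t$, a policy $\pi$ draws $a_t\sim\pi_t(\cdot\mid a_1,r_1,\dots,a_{t-1},r_{t-1})$ and receives $r_t\sim P_{\theta_{a_t}}$.

**Regret minimisation.** Let $\theta^\star=\max_a\theta_a$ and $\Delta_a=\mu(\theta^\star)-\mu(\theta_a)$, and let $N_a(T)$ count the pulls of arm $a$ in $T$ rounds. The regret is $\mathrm{Reg}_T(\pi,\nu)=\sum_a\Delta_a\mathbb E[N_a(T)]$. A policy is *consistent* if its regret is $o(T^p)$ for every instance and every $p>0$.

**Bandits under DP.** For $\mathbf a\in[K]^T$ and $\mathbf r\in\mathcal X^T$, put $\mathcal V_{\mathbf r}(\mathbf a)=\prod_{t\le T}\pi_t(a_t\mid a_1,r_1,\dots,a_{t-1},r_{t-1})$. The policy is *$\epsilon$-global DP* if changing one entry of $\mathbf r$ multiplies $\mathcal V_{\mathbf r}(\mathbf a)$ by at most $e^\epsilon$. The associated divergence is

$$\mathrm d_\epsilon(P,P')=\inf_Q\{\epsilon\,\mathrm{TV}(P,Q)+\mathrm{KL}(Q,P')\},\tag{1}$$

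where $Q$ ranges over all laws on $\mathcal X$. We abbreviate $\mathrm d_\epsilon(\alpha,\beta)=\mathrm d_\epsilon(P_\alpha,P_\beta)$. For Bernoulli laws, this is the quantity of Azize et al. (2025).

**Bandits under Inferential Privacy (IP).** For any laws $\nu=(\nu_1,\dots,\nu_K)$ on $\mathcal X$, let

$$\mathcal V^\nu_{t,x}(\mathbf a)=\int\mathcal V_{\mathbf r}(\mathbf a)\,\delta_x(\mathrm dr_t)\prod_{i\ne t}\nu_{a_i}(\mathrm dr_i).\tag{2}$$

This is the probability of $\mathbf a$ when patient $t$ responds with $x$ and all the others respond at random.

**Definition 1 ($\epsilon$-IP).** A policy is $\epsilon$-IP over a class $\mathcal C$ of laws if $\mathcal V^\nu_{t,x}(\mathbf a)\le e^\epsilon\mathcal V^\nu_{t,x'}(\mathbf a)$ for all $\nu\in\mathcal C^K$, $t\le T$, $\mathbf a\in[K]^T$ and $x,x'\in\mathcal X$. The guarantee is *model-free* if $\mathcal C$ contains all laws on $\mathcal X$, and *parametric* if $\mathcal C=\{P_\theta:\theta\in\Theta\}$. It *tolerates $s$ known rewards* if it still holds when up to $s$ other rewards are fixed at arbitrary values, the same on both sides, instead of being integrated out.

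By integration, $\epsilon$-global DP implies model-free $\epsilon$-IP, which implies parametric $\epsilon$-IP. For Bernoulli rewards, the last two notions coincide and are strictly weaker than DP. For example, pull arm 1 four times, then choose arm 2 with probability $\frac12+\frac12(r_1-r_2)(r_3-r_4)$ and arm 1 otherwise. This rule is $0$-IP, but it is not $\epsilon$-DP for any finite $\epsilon$.

We need the same notion for one batch of rewards. A function $\phi:\mathcal X^n\to[0,1]$ is *flat under $P$* if, for every $i$, integrating all coordinates but the $i$-th against $P$ gives a function $\phi_i$ with $\phi_i(x)\le e^\epsilon\phi_i(x')$ for all $x,x'$.

## 3 Regret Lower Bound under $\epsilon$-IP

IP constrains the posterior law of one reward. If the prior is $P$, the posterior must lie in the convex set of probability measures

$$\mathcal B_\epsilon(P)=\{vP:\ c\le v\le e^\epsilon c\ \ P\text{-a.s., for some }c>0\}.$$

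Necessarily $c\in[e^{-\epsilon},1]$. We measure how far such a posterior can lower the mean within an entropy budget $\gamma\ge0$:

$$F(\theta,\gamma)=\max\{\mu(\theta)-\mathbb E_Q[X]:\ Q\in\mathcal B_\epsilon(P_\theta),\ \mathrm{KL}(Q,P_\theta)\le\gamma\}.\tag{3}$$

**Definition 2.** For $\alpha\in\Theta$ and $\gamma>0$, let $g_\gamma$ be the solution of

$$g'(\theta)=F(\theta,g(\theta))\tag{4}$$

with $g_\gamma(\alpha)=\gamma$. Set $\mathrm h_\epsilon(\alpha,\beta)=\lim_{\gamma\downarrow0}g_\gamma(\beta)$ for $\beta\ge\alpha$.

Appendix B shows that these quantities are well defined.

**Theorem 3 (Regret lower bound).** *Let $\pi$ be consistent. On every instance,*

$$\liminf_{T\to\infty}\frac{\mathrm{Reg}_T(\pi,\nu)}{\log T}\ge\sum_{a:\Delta_a>0}\frac{\Delta_a}{D(\theta_a,\theta^\star)},$$

*with $D=\mathrm h_\epsilon$ if $\pi$ is parametric $\epsilon$-IP, and $D=\mathrm d_\epsilon$ if $\pi$ is model-free $\epsilon$-IP.*

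**Theorem 4 (Comparison of the divergences).** *Let $\alpha<\beta$, and evaluate all divergences from $P_\alpha$ to $P_\beta$.*

- *(a) If $(\beta-\alpha)W\le\epsilon$, then $\mathrm d_\epsilon=\mathrm h_\epsilon=\mathrm{KL}$.*
- *(b) If $(\beta-\alpha)W>\epsilon$ and $|\mathcal X|=2$, then $\mathrm d_\epsilon=\mathrm h_\epsilon<\mathrm{KL}$.*
- *(c) If $(\beta-\alpha)W>\epsilon$ and $|\mathcal X|\ge3$, then $\mathrm d_\epsilon<\mathrm h_\epsilon<\mathrm{KL}$.*

**Implications of Theorems 3 and 4.**

(a) For Bernoulli bandits with means in $(0,1)$, the lower bound of Azize et al. (2025) holds unchanged for the larger class of $\epsilon$-IP policies. None of the leading-order cost comes from the observer's knowledge of other patients.

(b) The same is true for every family, provided that the privacy guarantee does not rely on the model.

(c) Relying on the model never enlarges the region where privacy is free. Outside that region, it lowers the constant exactly when rewards take at least three values.

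Theorem 4 is proved in Appendix B. The proof of Theorem 3 rests on the following non-asymptotic inequalities.

**Lemma 5 (Transport of flat functions).** *Let $\phi:\mathcal X^n\to[0,1]$ and $\Lambda(P)=-\frac1n\log\mathbb E_{P^n}[\phi]$. Let $\alpha<\beta$ and $\gamma>0$, and suppose that $\Lambda(P_\alpha)\le\gamma$.*

- *(a) If $\phi$ is flat under $P_\theta$ for all $\theta\in[\alpha,\beta]$, then $\Lambda(P_\beta)\le g_\gamma(\beta)$.*
- *(b) If $\phi$ is flat under every law on $\mathcal X$, then $\Lambda(P_\beta)\le\mathrm d_\epsilon(\alpha,\beta)+\gamma+\epsilon\sqrt{\gamma/2}$.*

*Proof of (a).* Suppose that $\phi$ is flat under $P$ and $\Lambda(P)<\infty$. Let $\mathbf Q=\phi P^n/\mathbb E_{P^n}[\phi]$, and let $Q_P$ be the average of its $n$ marginals. Each marginal belongs to $\mathcal B_\epsilon(P)$ by flatness. Since $\phi\le1$, we have $\mathrm{KL}(\mathbf Q,P^n)\le n\Lambda(P)$. Superadditivity and convexity of KL give

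$$Q_P\in\mathcal B_\epsilon(P),\qquad\mathrm{KL}(Q_P,P)\le\Lambda(P).\tag{5}$$

Differentiating under the integral,

$$\frac{\mathrm d}{\mathrm d\theta}\Lambda(P_\theta)=\mu(\theta)-\mathbb E_{Q_{P_\theta}}[X]\le F(\theta,\Lambda(P_\theta)).$$

The comparison principle (Lemma 14) concludes. Part (b) is proved in Appendix C. ∎

*Proof of Theorem 3.* Fix a suboptimal arm $a$, a parameter $\beta>\theta^\star$ and $\eta\in(0,1)$. Put $n=\lfloor(1-\eta)\log(T)/D(\theta_a,\beta)\rfloor$ and $E=\{N_a(T)\le n\}$. Let $\nu_P$ be $\nu$ with the law of arm $a$ replaced by $P$.

*Step 1: Reduction to one batch.* For $\mathbf a\in E$, define $\phi_{\mathbf a}(x_1,\dots,x_n)$ from $\mathcal V_{\mathbf r}(\mathbf a)$ by substituting $x_i$ for the $i$-th reward of arm $a$, and integrating the rewards of the other arms under $\nu$. Then $\phi=\sum_{\mathbf a\in E}\phi_{\mathbf a}$ is the probability of $E$ when arm $a$ returns $x_1,\dots,x_n$ in order. Hence $0\le\phi\le1$ and $\mathbb E_{P^n}[\phi]=\mathbb P_{\nu_P}(E)$.

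*Step 2: Flatness.* Fix $i$ and $\mathbf a\in E$. If $\mathbf a$ has fewer than $i$ pulls of arm $a$, then $\phi_{\mathbf a}$ does not depend on $x_i$. Otherwise, the $i$-th pull occurs at a round $t$ determined by $\mathbf a$, and integrating the other coordinates gives $\mathcal V^{\nu_P}_{t,x_i}(\mathbf a)$. Summing over $\mathbf a$ shows that $\phi$ is flat under every $P\in\mathcal C$.

*Step 3: Consistency.* Suppose that $\mathbb P_\nu(E)\ge\eta$ for infinitely many $T$. For these $T$, Lemma 5 with $\gamma=\log(1/\eta)/n\to0$ gives

$$\mathbb P_{\nu_{P_\beta}}(E)\ge e^{-n(D(\theta_a,\beta)+o(1))}\ge T^{-1+\eta-o(1)}.$$

The regret on $\nu_{P_\beta}$ is at least $(T-n)(\mu(\beta)-\mu(\theta^\star))$ times this probability, which contradicts consistency. Thus $\mathbb E_\nu[N_a(T)]\ge(1-\eta)n$ for all large $T$. Let $\eta\downarrow0$ and $\beta\downarrow\theta^\star$, using continuity of $D$ in its second argument, and sum over arms. ∎

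**Key Changes in Proof.** Azize et al. (2025) change the environment twice, first by group privacy and then by likelihood ratio. We move it continuously and let both constraints limit the speed at each instant. The derivative identity is the one behind score attacks (Cai et al., 2023), and the entropy bound in (5) is a classical conditioning inequality (Csiszár, 1984). Together they close into the equation (4), which the next section shows to be tight.

## 4 Algorithm Design and Regret Analysis

A *test* is a function $\phi:\mathcal X^n\to[0,1]$, read as a probability of accepting. Fix an integer $s\ge0$. We call the test *private* if both $\phi$ and $1-\phi$ are flat under every $P_\theta$, and remain so after up to $s$ coordinates are fixed at arbitrary values.

**Proposition 6 (Optimal private tests).** *Let $\alpha<\beta$, $\eta\in(0,1)$ and $D=\mathrm h_\epsilon$. For all large $n$, there is a private test with*

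$$\mathbb E_\theta[\phi]\ge1-\eta\quad(\theta\le\alpha),\qquad\mathbb E_\theta[\phi]\le e^{-n(D(\alpha,\theta\wedge\beta)-\eta)}\quad(\theta\ge\alpha).\tag{6}$$

*For $D=\mathrm d_\epsilon$, the same bounds hold for a test that is $\epsilon$-DP.*

**Discussions.** (a) By Lemma 5, $\mathrm h_\epsilon$ is the exact error exponent under parametric IP, so it plays the role of KL in Stein's lemma. (b) One test serves all $\theta\in[\alpha,\beta]$, which matters because $\theta^\star$ is unknown. (c) The DP test is a composite version of the clipped likelihood-ratio test (Huber, 1965; Canonne et al., 2019; Jacobsen et al., 2026). We include it to show that the model-free lower bound is tight.

**Proof Sketch.** Let $Q_u$ attain $F(u,\mathrm h_\epsilon(\alpha,u))$. When the empirical law is close to $Q_u$, the test accepts with probability

$$\exp\{-n[\mathrm h_\epsilon(\alpha,u)-\mathrm{KL}(Q_u,P_u)]\}.$$

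The entropy constraint in (3) says exactly that this number is at most one. The key fact is that the mean of $Q_u$ is non-decreasing in $u$ (Lemma 13). After a small perturbation, this implies that under $P_\theta$ almost all acceptances come from $u\approx\theta$. Given acceptance, one reward then has law close to $Q_\theta\in\mathcal B_\epsilon(P_\theta)$, as privacy requires. Appendix D gives the full proof.

**Algorithm Design.** Algorithm 1 follows the optimism principle of KL-UCB (Cappé et al., 2013), with arm-dependent phases as in Azize et al. (2025). Its index accumulates the evidence from accepted tests.

Choose nested finite grids $G_m\subset\Theta$ with dense union, parameters $\beta_m>\max G_m$ increasing to $\sup\Theta$, and tolerances $\eta_m\to0$. Let them vary slowly enough that, for all large $m$ and all $\alpha\in G_m$, Proposition 6 provides a test $\phi_{m,\alpha}$ for $(\alpha,\beta_m,\eta_m)$ with $n=m^2$. For the finitely many remaining $m$, set $\phi_{m,\alpha}=0$. Put $\ell(t)=\log(t+2)+2\log\log(t+2)$, and use the convention $D(\alpha,\theta)=0$ for $\theta\le\alpha$.

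> **Algorithm 1 (IP-UCB), with $D\in\{\mathrm h_\epsilon,\mathrm d_\epsilon\}$.** For each arm, set $m_a=0$ and $L_a(\cdot)=0$. Repeat, with $t$ the current round:
>
> 1. Choose the first arm $a$ that maximises $U_a(t)=\sup\{\theta\in\Theta:L_a(\theta)<\ell(t)\}$. Increase $m_a$ by one and write $m=m_a$.
> 2. Pull $a$ for $m$ rounds. Let $\tilde p=\big(\#\{\text{rewards}>c_0\}+\mathrm{Lap}(1/\epsilon)\big)/m$.
> 3. Let $\hat\alpha$ be the least $\alpha\in G_m$ with $P_\alpha(X>c_0)\ge\tilde p+m^{-1/3}$, or $\max G_m$ if there is none.
> 4. Pull $a$ for $m^2$ further rounds and apply $\phi_{m,\hat\alpha}$ to these rewards. Let $Y=1$ if it accepts and $Y=0$ otherwise.
> 5. Update $L_a(\theta)\leftarrow L_a(\theta)+Ym^2\big(D(\hat\alpha,\theta\wedge\beta_m)-\eta_m\big)_+-\log2$ for all $\theta$.

**Proposition 7 (Privacy analysis).** *With $D=\mathrm h_\epsilon$, IP-UCB is parametric $\epsilon$-IP and tolerates $s$ known rewards. With $D=\mathrm d_\epsilon$, it is $\epsilon$-global DP.*

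**Theorem 8 (Regret upper bound).** *For either choice of $D$ and every instance,*

$$\mathrm{Reg}_T(\text{IP-UCB},\nu)\le\sum_{a:\Delta_a>0}\frac{\Delta_a\log T}{D(\theta_a,\theta^\star)}+o(\log T).$$

The proofs are in Appendices E and F.

**Comments.** (a) Both bounds of Theorem 3 are attained. In particular, global DP and model-free IP have the same optimal constant. (b) The parametric constant does not depend on $s$. Allowing the observer to know all other rewards gives DP, so by Theorem 4(c) the limits $s\to\infty$ and $T\to\infty$ need not commute.

## 5 Analytical Examples

We illustrate the size of the gap by calculation, and report no simulations. Let $M(\theta)=\frac12\mathbb E_\theta|X-\mu(\theta)|$, which is the speed of the curve $\theta\mapsto P_\theta$ in TV.

**Proposition 9 (Distance and length).** *For $\alpha<\beta$, as $\epsilon\downarrow0$,*

$$\frac{\mathrm d_\epsilon(\alpha,\beta)}\epsilon\to\mathrm{TV}(P_\alpha,P_\beta),\qquad\frac{\mathrm h_\epsilon(\alpha,\beta)}\epsilon\to\int_\alpha^\beta M(\theta)\,\mathrm d\theta.$$

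*Proof.* We have $\epsilon\,\mathrm{TV}-\epsilon^2/8\le\mathrm d_\epsilon\le\epsilon\,\mathrm{TV}$. The left inequality follows from Lemma 10 and Hoeffding's lemma, with $w\propto e^{\epsilon\mathbf 1_A}$ for a set $A$ attaining the TV distance.

If $c\le v\le e^\epsilon c$, then $\mathbb E_\theta[v\,(\mu(\theta)-X)]\le c(e^\epsilon-1)M(\theta)$. Equality holds for the density equal to $e^\epsilon c$ below the mean and to $c$ elsewhere. Its KL from $P_\theta$ is at most $(e^\epsilon-1)^2$. For fixed $\theta>\alpha$ and small $\epsilon$, this is below $\mathrm d_\epsilon(\alpha,\theta)\le\mathrm h_\epsilon(\alpha,\theta)$. Hence $F(\theta,\mathrm h_\epsilon(\alpha,\theta))/\epsilon\to M(\theta)$, and dominated convergence concludes. ∎

With $N$ standard normal, the limits are as follows.

| Rewards | $\lim\mathrm d_\epsilon/\epsilon$ | $\lim\mathrm h_\epsilon/\epsilon$ |
|---|---|---|
| Bernoulli, gap $\Delta$ | $\Delta$ | $\Delta$ |
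| $\mathrm{Bin}(2,p)$ against $\mathrm{Bin}(2,1-p)$, $p<\frac12$ | $1-2p$ | $(1-2p)(\frac32-p)$ |
| Unit-variance Gaussian, gap $\Delta$ | $\mathbb P(\lvert N\rvert\le\Delta/2)$ | $\Delta/\sqrt{2\pi}$ |

For Gaussian rewards, the ratio is also unbounded at fixed $\epsilon$. Here $F$ does not depend on $\theta$, and its entropy constraint is void once $\gamma\ge\epsilon$. It then equals the root $b_\epsilon>0$ of $e^\epsilon\mathbb E(N-b)_+=\mathbb E(b-N)_+$, which is an expectile of $N$ (Bellini et al., 2014). So $\mathrm h_\epsilon$ is eventually affine in $\Delta$, with slope $b_\epsilon$. As $\Delta\to\infty$, an arm's coefficient of $\log T$ tends to $1/b_\epsilon$ under parametric IP. Under DP it is at least $\Delta/\epsilon$.

## 6 Discussions and Future Works

Removing the observer's background knowledge does not by itself improve the optimal regret constant. Any gain comes from trusting a parametric model, and $\mathrm h_\epsilon$ measures that gain exactly.

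Our upper bounds are asymptotic, and the tests may need very large batches. The parametric guarantee also says nothing if the model is wrong, or if other statistics about the same patients are released. We leave open finite-time bounds, multi-parameter families, and observers who know a number of rewards proportional to $\log T$.

## Appendix A. Outline

Appendix B studies the two divergences and proves Theorem 4. Appendix C proves Lemma 5(b), and Appendix D constructs the tests. Appendices E and F analyse IP-UCB. Appendix G states the standard results that we use.

## Appendix B. Properties of the Divergences

If $\mathrm{KL}(Q,P_\theta)<\infty$, then $Q$ has a finite mean and

$$\mathrm{KL}(Q,P_u)-\mathrm{KL}(Q,P_\theta)=\psi(u)-\psi(\theta)-(u-\theta)\mathbb E_Q[X].\tag{7}$$

The next lemma is known (Jacobsen et al., 2026, Theorems 2.2 and 2.3). We include its short proof.

**Lemma 10 (Clipping).** *Let $Q=vP$ with $v>0$. Choose $c$ so that $\bar v=\min\{\max\{v,c\},e^\epsilon c\}$ has $P$-integral one, and let $\bar Q=\bar vP$. Then*

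$$\mathrm d_\epsilon(Q,P)=\epsilon\,\mathrm{TV}(Q,\bar Q)+\mathrm{KL}(\bar Q,P)=\mathbb E_Q[\log\bar v]=\max_{wP\in\mathcal B_\epsilon(P)}\mathbb E_Q[\log w].$$

*In particular, $\mathrm{KL}(\bar Q,P)\le\mathrm{KL}(Q,P)$.*

*Proof.* The constant $c$ exists by the intermediate value theorem. For any law $Q'$ and any $wP\in\mathcal B_\epsilon(P)$,

$$\mathbb E_Q[\log w]\le\epsilon\,\mathrm{TV}(Q,Q')+\mathbb E_{Q'}[\log w]\le\epsilon\,\mathrm{TV}(Q,Q')+\mathrm{KL}(Q',P).$$

Both are equalities for $w=\bar v$ and $Q'=\bar Q$, because clipping moves mass from $\{v>e^\epsilon c\}$ to $\{v<c\}$. ∎

We record the regularity of $\mathrm d_\epsilon(\alpha,\theta)$. It is positive for $\theta\ne\alpha$ by Pinsker's inequality, and continuous in $\alpha$ by (1). It is continuous in $\theta$ because, by (7), $\psi-\mathrm d_\epsilon(\alpha,\cdot)$ is a finite-valued supremum of affine functions. It is non-decreasing in $\theta\ge\alpha$. Indeed, the clipping $\bar v$ of $\mathrm dP_\alpha/\mathrm dP_\theta$ is non-increasing, so $\mathbb E_{\theta'}[\bar v]\le1$ for $\theta'>\theta$, and we may take $w=\bar v/\mathbb E_{\theta'}[\bar v]$ at $\theta'$.

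**Lemma 11.** *(a) The maximum in (3) is attained. The function $F(\theta,\cdot)$ is concave, non-decreasing, zero at $0$, and at most $e^\epsilon\sigma(\theta)$.*

*(b) As $\gamma\downarrow0$, $F(\theta,\gamma)\sim\sigma(\theta)\sqrt{2\gamma}$, locally uniformly in $\theta$.*

*(c) $F$ is continuous. On $\{\gamma>0\}$, it is positive and locally Lipschitz in $\gamma$.*

*Proof.* (a) The feasible densities form a bounded, closed, convex subset of $L^2(P_\theta)$, which is weakly compact. The objective is continuous and linear. Concavity follows by mixing feasible laws, and the bound follows from $v\le e^\epsilon$.

(b) For feasible $Q$ and small $t>0$, the Donsker–Varadhan inequality gives $t(\mu(\theta)-\mathbb E_QX)\le\gamma+t^2\sigma^2(\theta)/2+O(t^3)$. Taking $t=\sqrt{2\gamma}/\sigma(\theta)$ gives the upper bound.

For the lower bound, let $Y$ be $X$ clipped to $[-R,R]$ and centred under $P_\theta$. For small $t$, the law $(1-tY)P_\theta$ lies in $\mathcal B_\epsilon(P_\theta)$. Its KL is $t^2\mathrm{Var}(Y)/2+O(t^3)$, and it lowers the mean by $t\,\mathrm{Cov}(X,Y)$. Finally, $\mathrm{Cov}(X,Y)/\sqrt{\mathrm{Var}(Y)}\to\sigma(\theta)$ locally uniformly as $R\to\infty$.

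(c) Write $Q=wP_\theta/\mathbb E_\theta[w]$ with $1\le w\le e^\epsilon$. On a compact interval, the objective and the KL in (3) are $C$-Lipschitz in $\theta$, uniformly in $w$. Hence $F(\theta',\gamma+C|\theta-\theta'|)\ge F(\theta,\gamma)-C|\theta-\theta'|$. By concavity, the increment $F(\theta,\gamma+\delta)-F(\theta,\gamma)$ is at most $F(\theta,\delta)$, and at most $\delta F(\theta,\gamma)/\gamma$ if $\gamma>0$. With (a) and (b), these bounds give the claims. ∎

By Lemma 11, each $g_\gamma$ exists on $[\alpha,\sup\Theta)$, is unique, and increases with $\gamma$. So the limit in Definition 2 exists.

**Lemma 12.** *The function $\mathrm h_\epsilon(\alpha,\cdot)$ solves (4), vanishes at $\alpha$, and has a positive derivative beyond $\alpha$. For $\beta>\alpha$, we have $\mathrm h_\epsilon(\alpha',\beta)\to\mathrm h_\epsilon(\alpha,\beta)$ as $\alpha'\downarrow\alpha$.*

*Proof.* The integral form of (4) passes to the limit by dominated convergence. A positive solution satisfies $(\sqrt g)'=F(\theta,g)/(2\sqrt g)$, which tends to $\sigma(\alpha)/\sqrt2$ as $(\theta,g)\to(\alpha,0)$. Integrating and letting $\gamma\downarrow0$ gives

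$$\mathrm h_\epsilon(\alpha',\theta)=(1+o(1))\,\sigma^2(\alpha)(\theta-\alpha')^2/2\qquad\text{as }\theta\downarrow\alpha,$$

uniformly in $\alpha'\in[\alpha,\theta)$. Thus $\mathrm h_\epsilon(\alpha,\cdot)$ is positive beyond $\alpha$, and so is its derivative.

For $\theta>\alpha'>\alpha$, the ratio $\mathrm h_\epsilon(\alpha,\theta)/\mathrm h_\epsilon(\alpha',\theta)$ is at least one by Lemma 14. It is non-increasing in $\theta$ because $F(\theta,\gamma)/\gamma$ is non-increasing in $\gamma$. Bound its value at $\beta$ by its value at $\theta<\beta$, let $\alpha'\downarrow\alpha$, and then let $\theta\downarrow\alpha$. ∎

For the rest of this appendix, fix $\alpha$ and write $h=\mathrm h_\epsilon(\alpha,\cdot)$, $d=\mathrm d_\epsilon(\alpha,\cdot)$ and $z=\mu-h'$. Thus $z(\theta)$ is the mean of any law attaining $F(\theta,h(\theta))$. The function $z$ is continuous, and $z(\alpha)=\mu(\alpha)$.

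**Lemma 13 (Monotone posterior mean).** *The function $z$ is non-decreasing.*

*Proof.* Fix $\theta>\alpha$ and let $Q$ attain $F(\theta,h(\theta))$. For $u\in(\alpha,\theta]$, set

$$y(u)=h(\theta)+\psi(u)-\psi(\theta)-(u-\theta)z(\theta).$$

By (7) and $\mathrm{KL}(Q,P_\theta)\le h(\theta)$, we have $y(u)\ge\mathrm{KL}(Q,P_u)$.

The density $v=\mathrm dQ/\mathrm dP_u$ is $\mathrm dQ/\mathrm dP_\theta$ times a non-decreasing function. Hence $v(x)\le e^\epsilon v(x')$ whenever $x\le x'$. So the set $\{v>e^\epsilon c\}$ lies to the right of $\{v<c\}$, and clipping $v$ moves mass to the left. The clipped law belongs to $\mathcal B_\epsilon(P_u)$, has mean at most $z(\theta)$, and has KL at most $y(u)$ by Lemma 10. Therefore

$$F(u,y(u))\ge\mu(u)-z(\theta)=y'(u).$$

If $y(u)<h(u)$ for some $u<\theta$, Lemma 14 would give $y(\theta)<h(\theta)$, which is false. So $y\ge h$ on $(\alpha,\theta]$. In other words, to the left of any point $\theta$, the function $\psi-h$ lies above its tangent at $\theta$.

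This forces convexity. Otherwise, $\psi-h$ would exceed one of its chords. At a point of maximal excess, the tangent would be parallel to that chord, and would pass strictly above its left endpoint. Hence $z=(\psi-h)'$ is non-decreasing. ∎

*Proof of Theorem 4.* Let $\bar Q_\theta$ be the clipping of $P_\alpha$ relative to $P_\theta$, and let $\theta_c=\alpha+\epsilon/W$. For $\theta\ge\alpha$, we have $P_\alpha\in\mathcal B_\epsilon(P_\theta)$ if and only if $\theta\le\theta_c$.

*Step 1: The weak inequalities.* Using $\bar Q_\theta$ as a candidate in (1) at parameters just above $\theta$, identity (7) bounds the upper right derivative of $d$:

$$D^+d(\theta)\le\mu(\theta)-\mathbb E_{\bar Q_\theta}[X]\le F(\theta,d(\theta)).\tag{8}$$

Lemma 14 gives $d\le g_\gamma$ for every $\gamma>0$, so $d\le h$. Lemma 13 gives $h'\le\mu-\mu(\alpha)$, which integrates to $h(\beta)\le\mathrm{KL}(P_\alpha,P_\beta)$. If $\beta\le\theta_c$, then $\bar Q_\beta=P_\alpha$ and $d(\beta)=\mathrm{KL}(P_\alpha,P_\beta)$. This proves (a).

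*Step 2: Privacy has a cost beyond $\theta_c$.* Suppose that $h(\beta)=\mathrm{KL}(P_\alpha,P_\beta)$. Then $z(\beta)=\mu(\alpha)$. By (7), a law $Q$ attaining $F(\beta,h(\beta))$ satisfies $\mathrm{KL}(Q,P_\beta)=\mathrm{KL}(Q,P_\alpha)+h(\beta)$. Feasibility forces $Q=P_\alpha$, so $\beta\le\theta_c$. Thus $h<\mathrm{KL}$ beyond $\theta_c$. It also follows that $z(\theta_c)=\mu(\alpha)$ and $z(\theta)>\mu(\alpha)$ for $\theta>\theta_c$.

*Step 3: Two values.* Here $\mathcal B_\epsilon(P_\theta)=\{P_u:|u-\theta|\le\epsilon/W\}$, so $z(\theta)\ge\mu(\max\{\alpha,\theta-\epsilon/W\})$. Integrating, with $u=\beta-\epsilon/W>\alpha$, gives

$$h(\beta)\le\psi(\beta)-\psi(u)-(\beta-u)\mu(\alpha)=\mathbb E_\alpha\Big[\log\frac{\mathrm dP_u}{\mathrm dP_\beta}\Big]\le d(\beta),$$

where the last step uses Lemma 10. This proves (b).

*Step 4: At least three values.* Suppose that $d(\beta)=h(\beta)$ for some $\beta>\theta_c$. By the strict part of Lemma 14, $d=h$ on $[\alpha,\beta]$. By (8), $\bar Q_\theta$ then attains $F(\theta,h(\theta))$ for each $\theta\in(\theta_c,\beta)$. Its entropy constraint is slack by Lemma 10, since $\bar Q_\theta\ne P_\alpha$. We will construct a feasible law with a smaller mean.

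Choose $x_0\in\mathcal X$ and $\delta>0$ with $\inf\mathcal X<x_0-2\delta$ and $x_0+2\delta<\sup\mathcal X$. Put $t=\theta-\alpha$. The density $\mathrm dP_\alpha/\mathrm dP_\theta\propto e^{-tx}$ is unclipped on an interval $[l,r]$ of length $\epsilon/t$. The mass removed equals the mass added:

$$t^{-1}\mathbb E_\alpha\big(1-e^{-t(l-X)}\big)_+=t^{-1}\mathbb E_\alpha\big(e^{t(X-r)}-1\big)_+.$$

Let $\theta\downarrow\theta_c$, so that $r-l\to W$. If $l\ge x_0-2\delta$ along a sequence, the left side stays away from zero. The right side tends to zero, because either $r>\sup\mathcal X$ eventually, or $r\to\infty$ and $t\to0$. This is impossible. Exchanging the two sides excludes $r\le x_0+2\delta$ in the same way.

We may therefore fix $\theta$ close to $\theta_c$ with $l<x_0-2\delta$ and $r>x_0+2\delta$. By Step 2 and continuity, we may also require $z(\theta)\ne x_0$. On $[x_0-\delta,x_0+\delta]$, the density of $\bar Q_\theta$ stays away from both clipping levels. For small $\kappa>0$, the law proportional to

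$$\big(1-\kappa(x-z(\theta))\mathbf 1\{|x-x_0|\le\delta\}\big)\,\bar Q_\theta(\mathrm dx)$$

is thus feasible in (3). Its mean is strictly below $z(\theta)$, a contradiction. This proves (c). ∎

## Appendix C. Lower Bound Proof

*Proof of Lemma 5(b).* Write $P=P_\alpha$ and $\mathrm{osc}(\lambda)=\max_j\lambda_j-\min_j\lambda_j$.

*Step 1: A convex potential.* Partition $\mathcal X$ into cells $C_1,\dots,C_k$ with $p_j=P(C_j)>0$, and let $\hat p$ be the empirical cell frequencies. For $\lambda\in\mathbb R^k$, let $P^\lambda$ have $P$-density proportional to $e^{\lambda_j}$ on $C_j$. Define the smooth convex function

$$\Phi(\lambda)=\tfrac1n\log\mathbb E_{P^n}\big[\phi\,e^{n\langle\lambda,\hat p\rangle}\big].$$

Its gradient lists the cell probabilities of $Q_{P^\lambda}$. By (5),

$$\mathrm{osc}\big(\lambda-\log(\nabla\Phi(\lambda)/p)\big)\le\epsilon.\tag{9}$$

*Step 2: Its conjugate.* Let $\lambda_j\to\infty$ with the other coordinates fixed. By (9), $\partial_j\Phi\to1$. Since $\hat p_j\le1-1/n$ unless $\hat p_j=1$, this forces $\mathbb E_{P^n}[\phi\,\mathbf 1\{\hat p_j=1\}]>0$. Hence $\Phi(\lambda)\ge\max_j\lambda_j-C$ for a finite constant $C$.

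Let $q$ be a probability vector with positive entries. The function $\langle\lambda,q\rangle-\Phi(\lambda)$ is invariant under adding a constant to all coordinates, and is at most $C-(\min_jq_j)\,\mathrm{osc}(\lambda)$. So its supremum $\Phi^*(q)$ is attained at some $\lambda(q)$. This vector is a subgradient of $\Phi^*$ at $q$, and $\nabla\Phi(\lambda(q))=q$.

*Step 3: A substitute for group privacy.* Put $f(q)=\Phi^*(q)-\mathrm{KL}(q,p)$. Along a segment $(q_t)_{t\in[0,1]}$ of positive probability vectors, $f$ is Lipschitz. By (9), its derivative satisfies, almost everywhere,

$$\big\langle\lambda(q_t)-\log(q_t/p),\,q_1-q_0\big\rangle\le\epsilon\,\mathrm{TV}(q_0,q_1).$$

Take $q_0=\nabla\Phi(0)$. Then $f(q_0)\le\Phi^*(q_0)=\Lambda(P)\le\gamma$. Also $\mathrm{TV}(q_0,p)\le\sqrt{\gamma/2}$, by (5) and Pinsker's inequality. Therefore

$$f(q)\le\gamma+\epsilon\sqrt{\gamma/2}+\epsilon\,\mathrm{TV}(p,q).$$

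*Step 4: Conclusion.* Let $p'_j=P_\beta(C_j)$ and $\lambda=\log(p'/p)$. For every positive $q$,

$$\Lambda(P^\lambda)=-\Phi(\lambda)\le\Phi^*(q)-\langle\lambda,q\rangle=f(q)+\mathrm{KL}(q,p').$$

Minimising over $q$ and using data processing gives $\Lambda(P^\lambda)\le\gamma+\epsilon\sqrt{\gamma/2}+\mathrm d_\epsilon(\alpha,\beta)$. This bound does not depend on the partition. Along refining partitions that generate the Borel sets up to null sets, $P^\lambda\to P_\beta$ in TV by martingale convergence. Since $n$ is fixed, $\Lambda(P^\lambda)\to\Lambda(P_\beta)$. ∎

## Appendix D. Construction of the Tests

*Proof of Proposition 6 for $D=\mathrm h_\epsilon$.*

*Step 1: A curve with slack.* Fix $\alpha'<\alpha$ and $\beta'>\beta$ in $\Theta$, and $\kappa\in(0,1)$ with $\kappa\,\mathrm h_\epsilon(\alpha,\beta)\le\eta/2$. For $u\le\alpha$, put $g(u)=0$ and $Q_u=P_u$. For $u\in(\alpha,\beta']$, put

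$$g(u)=(1-\kappa)\mathrm h_\epsilon(\alpha,u),\qquad Q_u=(1-\kappa)Q_u^\circ+\kappa P_u,$$

where $Q_u^\circ$ attains $F(u,\mathrm h_\epsilon(\alpha,u))$. Then $g$ is $C^1$, and $Q_u$ has mean $\bar z(u)=\mu(u)-g'(u)$.

Define $\epsilon'<\epsilon$ by $e^{\epsilon'}=(1-\kappa)e^\epsilon+\kappa$, and let $2b=\kappa\min_{[\alpha',\beta']}\sigma^2$. Convexity of KL, the bound $c\le1$ in the definition of $\mathcal B_\epsilon$, and Lemma 13 give respectively

$$\mathrm{KL}(Q_u,P_u)\le g(u),\qquad Q_u\in\mathcal B_{\epsilon'}(P_u),\qquad\bar z(u')-\bar z(u)\ge2b(u'-u),\tag{10}$$

the last for $\alpha'\le u\le u'\le\beta'$.

*Step 2: Quantisation.* Given a reward $x$, draw an independent uniform $U$ on $[0,1]$ and set $Z=P_\alpha((-\infty,x))+UP_\alpha(\{x\})$. Under $P_\alpha$, $Z$ is uniform. Under every $P_\theta$, the reward is almost surely a fixed non-decreasing function of $Z$, namely the quantile function of $P_\alpha$. The *label* of the reward is $J=\max\{1,\lceil kZ\rceil\}\in[k]$. Let $p_\theta$ and $q_u$ be its laws under $P_\theta$ and $Q_u$.

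Fix an integer $k_0$ with $1/k_0\le P_\alpha(X\le c_0)$, and take $k$ to be a multiple of $k_0$. Call a label *low* if $Z\le1/k_0$, which implies $X\le c_0$ almost surely. For every $u\le\beta'$, low labels have $q_u$-mass at least

$$2b_0:=e^{-\epsilon}P_{\beta'}(Z\le1/k_0)>0.$$

As $\theta\uparrow\sup\Theta$, we have $P_\theta(X\le c_0)\le1/\mathbb E_\alpha e^{(\theta-\alpha)(X-c_0)}\to0$, by Fatou's lemma and openness of $\Theta$. So we can fix $\beta''>\beta'$, independent of $k$, with

$$2P_{\beta''}(X\le c_0)^{b_0}\le e^{-g(\beta')}.\tag{11}$$

Now consider parameters in the compact interval $\mathcal K=[\alpha',\beta'']$. By Hölder's inequality, there are $C$ and $\zeta>0$ such that $P_\theta(A)\le CP_u(A)^\zeta$ for all events $A$ and all $u,\theta\in\mathcal K$. Since $p_\alpha$ is uniform,

$$(Ck)^{-1/\zeta}\le p_\theta(j)\le Ck^{-\zeta}.$$

Some exponential moment of $|X|$ is bounded on $\mathcal K$, so Jensen's inequality gives $\mathbb E_\theta[\,|X|\mid J=j]=O(\log k)$ uniformly. The same holds under $Q_u$ for $u\in[\alpha',\beta']$, up to a factor $e^\epsilon$. Let $R=O(\log k)$ bound all these conditional expectations.

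Write $x_\theta(j)=\mathbb E_\theta[X\mid J=j]$, so that $\partial_\theta\log p_\theta(j)=x_\theta(j)-\mu(\theta)$. Both $x_\theta(j)$ and $\mathbb E_{Q_u}[X\mid J=j]$ lie in the $j$-th of $k$ consecutive subintervals of $[-R,R]$. Consequently, for $u\in[\alpha',\beta']$ and $\theta\in\mathcal K$,

$$\mathrm{osc}\log\frac{q_u}{p_\theta}\le\epsilon'+2R|u-\theta|,\qquad\Big|\sum_jq_u(j)x_\theta(j)-\bar z(u)\Big|\le\xi:=2Re^\epsilon Ck^{-\zeta}.\tag{12}$$

Put $\omega=2\xi/b$. Since $\xi\to0$ and $R\xi\to0$, we can fix $k$ so large that

$$\epsilon'+2R\omega<\epsilon,\qquad\omega\le\alpha-\alpha',\qquad\xi\le g'(\beta'),\qquad\xi\omega<\min\{\eta/2,\ g(\beta')-g(\beta)\}.\tag{13}$$

*Step 3: Which part of the curve dominates.* For $u\le\beta'$, define

$$f_u=g(u)-\mathrm{KL}(q_u,p_u),\qquad I(u,\theta)=f_u+\mathrm{KL}(q_u,p_\theta).$$

By (10) and data processing, $f_u\ge0$. Also $I(u,u)=g(u)$.

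First let $u\ge\alpha'$. By (12), $\partial_\theta I(u,\theta)$ is within $\xi$ of $\mu(\theta)-\bar z(u)$. Integrating from $u$ to $\theta\in[\alpha,\beta']$ and using (10),

$$I(u,\theta)-g(\theta)\ge b(\theta-u)^2-\xi|\theta-u|.$$

For $\theta\in[\beta',\beta'']$, we have $\partial_\theta I\ge g'(\beta')-\xi\ge0$. Hence

$$I(u,\theta)\ge\begin{cases}g(\theta\wedge\beta')-\xi\omega&\text{if }\theta\in[\alpha,\beta''],\\ g(\theta)+\xi\omega&\text{if }\theta\in[\alpha,\beta']\text{ and }|u-\theta|\ge\omega.\end{cases}\tag{14}$$

Now let $u<\alpha'$. The laws $p_\theta$ have monotone likelihood ratios, because $x_\theta(j)$ is non-decreasing in $j$. So for $\theta\ge\alpha$,

$$I(u,\theta)\ge\langle p_u,\log(p_{\alpha'}/p_\theta)\rangle\ge I(\alpha',\theta).$$

Since $\theta-\alpha'\ge\omega$, the bounds (14) hold for all $u\le\beta'$.

*Step 4: The test.* Let $\hat p$ be the empirical law of the $n$ labels, and set

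$$\chi=\sup\{e^{-nf_u}:\ u\le\beta',\ \|\hat p-q_u\|_\infty\le n^{-1/3}\},$$

with $\sup\emptyset=0$. Let $\delta_n=e^{-ng(\beta)}$. The test accepts with probability

$$(1-\eta/2)\big(\delta_n+(1-\delta_n)\chi\big).$$

Write $A_\theta=\mathbb E_\theta[\chi]$. For $\mathbf j\in[k]^{s+1}$, let $A_\theta(\mathbf j)$ be the same expectation given that the first $s+1$ labels equal $\mathbf j$. The test is symmetric, and labels are drawn independently given the rewards. For privacy, it therefore suffices to show that changing $j_1$ multiplies the conditional probabilities of acceptance and rejection by at most $e^\epsilon$. All estimates below are uniform in $\theta$ and $\mathbf j$.

*Step 5: Parameters $\theta\le\alpha$.* Here $f_\theta=0$ and $q_\theta=p_\theta$. By Hoeffding's inequality, $A_\theta(\mathbf j)\to1$. The conditional probabilities of acceptance and rejection tend to $1-\eta/2$ and $\eta/2$. This gives privacy and the first bound in (6).

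*Step 6: Parameters $\theta\in[\alpha,\beta']$.* On $\mathcal K$, the entries of $p_\theta$ are bounded away from zero. So the functions $\mathrm{KL}(\cdot,p_\theta)$ are uniformly equicontinuous on the simplex. The method of types, (14) and $I(\theta,\theta)=g(\theta)$ give

$$e^{-n(g(\theta)+o(1))}\le A_\theta\le e^{-n(g(\theta)-\xi\omega-o(1))}.\tag{15}$$

Call a type *good* if it is within $n^{-1/3}$ of some $q_u$ with $|u-\theta|<\omega$. By (14), the other types contribute at most $e^{-n(g(\theta)+\xi\omega-o(1))}=o(A_\theta)$ to $A_\theta$. By exchangeability,

$$A_\theta(\mathbf j)=\mathbb E_\theta\Big[\chi\cdot\Big(\prod_{i=1}^{s+1}\frac{\hat p(j_i)}{p_\theta(j_i)}+O(1/n)\Big)\Big].\tag{16}$$

Thus, up to $o(1)$, the ratio $A_\theta(\mathbf j)/A_\theta$ is a convex combination of products $\prod_iq_u(j_i)/p_\theta(j_i)$ with $|u-\theta|<\omega$. The weights do not depend on $\mathbf j$.

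By (12) and (13), each product is at least $e^{-(s+1)\epsilon}$, and changing $j_1$ multiplies it by at most $e^{\epsilon'+2R\omega}<e^\epsilon$. So for large $n$, changing $j_1$ multiplies $A_\theta(\mathbf j)$ by at most $e^\epsilon$. Adding the constant $\delta_n$ preserves this bound, which settles acceptance.

For rejection, (16) gives $A_\theta(\mathbf j)-A_\theta=O(n^{-1/2})$. The conditional rejection probabilities are at least $\eta/2$, so their ratios tend to one.

*Step 7: Parameters $\theta\ge\beta'$.* If $\theta\le\beta''$, the method of types and (14) give

$$A_\theta(\mathbf j)\le\frac{A_\theta}{\prod_ip_\theta(j_i)}\le e^{-n(g(\beta')-\xi\omega-o(1))}.$$

Suppose that $\theta>\beta''$. For large $n$, $\chi>0$ requires at least $b_0n$ low labels among the last $n-s-1$. A union bound and (11) give $A_\theta(\mathbf j)\le2^nP_\theta(X\le c_0)^{b_0n}\le e^{-ng(\beta')}$.

In both cases, $A_\theta(\mathbf j)=o(\delta_n)$ by (13). The conditional acceptance probabilities are all $(1+o(1))(1-\eta/2)\delta_n$, so the ratios for both outputs tend to one.

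Finally, (15) and this step give $\mathbb E_\theta[\phi]\le e^{-n(g(\theta\wedge\beta)-\xi\omega-o(1))}$ for all $\theta\ge\alpha$. The choice of $\kappa$ and $\xi\omega<\eta/2$ yield the second bound in (6). ∎

*Proof of Proposition 6 for $D=\mathrm d_\epsilon$.* Write $d=\mathrm d_\epsilon(\alpha,\cdot)$, and choose $\alpha=u_0<\dots<u_k=\beta$ with $d(u_i)-d(u_{i-1})\le\eta/2$. Let $\bar v_i$ be the clipping of $\mathrm dP_\alpha/\mathrm dP_{u_i}$. Set

$$S=\min_{1\le i\le k}\sum_{t=1}^n\big(\log\bar v_i(X_t)-d(u_i)+\eta/2\big),\qquad\phi=\frac1{1+e^{-S}}.$$

One reward changes $S$ by at most $\epsilon$. Both $\log\phi$ and $\log(1-\phi)$ are 1-Lipschitz in $S$, so the test is $\epsilon$-DP.

Each $\bar v_i$ is non-increasing. For $\theta\le\alpha$, every summand therefore has mean at least $\eta/2$ by Lemma 10, and Hoeffding's inequality gives $\mathbb E_\theta[\phi]\to1$ uniformly. For $\theta\ge u_i$ with $i\ge1$, we have $\mathbb E_\theta[\bar v_i]\le1$, so $\mathbb E_\theta[\phi]\le\mathbb E_\theta[e^S]\le e^{-n(d(u_i)-\eta/2)}$. The largest such $i$ gives (6). For $\alpha\le\theta<u_1$, the second bound in (6) is trivial. ∎

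## Appendix E. Privacy Analysis

*Proof of Proposition 7.* Each phase consists of two blocks of rounds, with outputs $\hat\alpha$ and $Y$. Let $o$ list the outputs of the blocks completed by round $T$. There are finitely many such lists. Each one determines the actions, the blocks, and the mechanism applied to each block. Hence

$$\mathcal V_{\mathbf r}(\mathbf a)=\sum_{o\text{ producing }\mathbf a}\ \prod_B\phi_{o,B}(\mathbf r_B),$$

where $\phi_{o,B}(\mathbf r_B)$ is the probability of the output that $o$ assigns to block $B$.

The blocks are disjoint and each uses a single arm, so integrating the unknown rewards preserves the product form. At most one factor depends on $r_t$. If that factor produces $\hat\alpha$, it is $\epsilon$-DP by the Laplace mechanism. If it produces $Y$, it comes from a private test with at most $s$ other coordinates fixed. In both cases, changing $r_t$ multiplies the integrated factor by at most $e^\epsilon$. Summing over $o$ proves the first claim. For $D=\mathrm d_\epsilon$, every block is $\epsilon$-DP, and the argument applies without integration. ∎

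## Appendix F. Regret Analysis Proof

*Proof of Theorem 8.* Give each arm an infinite stream of independent rewards and coins. The outputs $(\hat\alpha,Y)$ are then defined for every phase of every arm, and different phases are independent. Let $L_{a,m}$ be the function $L_a$ after $m$ phases. It is non-decreasing in $\theta$. Put $B_m=m+m^2$ and $n_m=B_1+\dots+B_m\sim m^3/3$.

*Step 1: Evidence against the true parameter.* Condition on $\hat\alpha$ in phase $m$ of arm $a$, and let $x=m^2(D(\hat\alpha,\theta_a\wedge\beta_m)-\eta_m)_+$. By (6), $\mathbb P(Y=1\mid\hat\alpha)\le e^{-x}$, so $\mathbb E[e^{Yx-\log2}\mid\hat\alpha]\le1$. Thus $e^{L_{a,m}(\theta_a)}$ is a non-negative supermartingale starting at one. For an optimal arm $a^\star$, Ville's inequality shows that $\bar L=\sup_mL_{a^\star,m}(\theta^\star)$ satisfies

$$\mathbb P(\bar L\ge y)\le e^{-y}.\tag{17}$$

*Step 2: Evidence against larger parameters.* Fix a suboptimal arm $a$, a parameter $\theta\in(\theta_a,\theta^\star)$, and $0<c<c'<D(\theta_a,\theta)$. Say that phase $j$ *succeeds* if $Y=1$ and $D(\hat\alpha,\theta\wedge\beta_j)-\eta_j\ge c'$.

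With probability tending to one, $|\tilde p-P_{\theta_a}(X>c_0)|\le j^{-1/3}$. The map $u\mapsto P_u(X>c_0)$ is strictly increasing, and the grids become dense. So on this event, $\theta_a\le\hat\alpha\le\theta_a+o(1)$ for large $j$. By (6) and right-continuity of $D$ in its first argument, the probability of success tends to one.

Fix $\delta>0$ with $c'(1-3\delta)>c$. For large $m$, Hoeffding's inequality shows that more than $\delta m$ of the first $m$ phases fail with probability at most $e^{-\delta^2m/2}$. Otherwise, for large $m$,

$$L_{a,m}(\theta)\ge c'(m^3/3-\delta m^3)-m\log2\ge cn_m.$$

Consequently,

$$\sum_mB_{m+1}\,\mathbb P(L_{a,m}(\theta)<cn_m)<\infty.\tag{18}$$

*Step 3: Counting pulls.* Suppose that phase $m+1$ of arm $a$ starts at a round $t\le T$, so that $t\ge n_m+1$. If $\bar L<\ell(t)$, then $U_a(t)\ge U_{a^\star}(t)\ge\theta^\star>\theta$, and hence $L_{a,m}(\theta)<\ell(T)$. So at least one of the following holds:

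$$\bar L\ge\ell(n_m+1),\qquad L_{a,m}(\theta)<cn_m,\qquad n_m<\ell(T)/c.$$

By (17),

$$\mathbb E[N_a(T)]\le\sum_mB_{m+1}e^{-\ell(n_m+1)}+\sum_mB_{m+1}\mathbb P(L_{a,m}(\theta)<cn_m)+\max\{n_{m+1}:n_m<\ell(T)/c\}.$$

The first sum has terms $O(1/(m\log^2m))$ and converges. The second converges by (18). The last term is $(1+o(1))\log(T)/c$, because $n_{m+1}/n_m\to1$. Let $c\uparrow D(\theta_a,\theta)$, then $\theta\uparrow\theta^\star$, and sum over arms. ∎

## Appendix G. Existing Technical Results

**Lemma 14 (Comparison principle; Hartman, 1964, Chapter III).** *Let $F\ge0$ be continuous on $[\theta_1,\theta_2]\times[0,\infty)$, and locally Lipschitz in its second argument away from zero. Let $g>0$ solve $g'=F(\theta,g)$. Let $y\ge0$ be continuous, with upper right derivative $D^+y\le F(\theta,y)$ on $[\theta_1,\theta_2)$. If $y(\theta_1)\le g(\theta_1)$, then $y\le g$ throughout. If $y(\theta_1)<g(\theta_1)$, then $y<g$ throughout.*

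The strict form follows from the first by comparing $y$ with a solution that starts strictly between the two. By uniqueness, that solution cannot meet $g$.

**Entropy inequalities.** The Donsker–Varadhan inequality is $\mathbb E_Q[f]\le\mathrm{KL}(Q,P)+\log\mathbb E_P[e^f]$. Pinsker's inequality is $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. Superadditivity states that $\sum_i\mathrm{KL}(Q_i,P)\le\mathrm{KL}(\mathbf Q,P^n)$ when $\mathbf Q$ has marginals $Q_i$.

**Method of types** (Cover and Thomas, 2006, Chapter 11). A sample of size $n$ from a law $p$ on $[k]$ has at most $(n+1)^k$ possible empirical laws $\tau$. Each has probability between $(n+1)^{-k}e^{-n\mathrm{KL}(\tau,p)}$ and $e^{-n\mathrm{KL}(\tau,p)}$.

**Ville's inequality.** A non-negative supermartingale $(S_m)$ with $S_0=1$ satisfies $\mathbb P(\sup_mS_m\ge x)\le1/x$ for every $x>0$.
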